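# How Much Regularization Does Calibration Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that minimizes a proper loss plus a small complexity penalty on the population is calibrated (Błasiok, Gopalan, Hu and Nakkiran, 2023b). Real networks minimize the loss on a sample that they may be able to memorize. Some come out calibrated and others badly overconfident. Where is the boundary? We locate it exactly for networks that pay a price $\lambda$ for each nat of their description. For any number of classes and a broad family of proper losses, the critical price $\lambda^*$ is the reciprocal of Vovk's mixability constant. Above $\lambda^*$, the trained network is calibrated on every distribution, at all but boundedly many doublings of the sample size, however far it is from the ground truth. Below $\lambda^*$ this fails, and we determine what the network does instead. It replaces the predictions of a calibrated predictor by random, more extreme ones with the same mean, whose law is read off a convex envelope. On both sides of the boundary, the smooth calibration error is asymptotically half the generalization gap in squared loss.

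## 1 Introduction

A probabilistic classifier is calibrated if its outputs can be taken at face value: among the inputs on which it predicts the distribution $v$, the labels are distributed as $v$. Neural networks are trained on a proper loss, such as the squared loss or the cross-entropy, with no explicit calibration term. Błasiok et al. (2023b) explained why calibration can appear anyway. They showed that a predictor is nearly calibrated exactly when no simple post-processing of its output lowers the loss by much. A post-processing adds little to the size of a network. Hence a network that minimizes loss plus a mild penalty on size is nearly calibrated, even when it is far from the ground truth.

That argument concerns the loss on the population. Applied to the loss on a sample, it gives calibration only on that sample.

**The State of Calibration & Overfitting.** This distinction matters in practice. Large image classifiers fitted to small datasets are overconfident (Guo et al., 2017), while many later models are well calibrated (Minderer et al., 2021). Błasiok et al. (2023b) attribute the difference informally to generalization. In support of this view, Carrell et al. (2022) observe that networks are calibrated on their training sets, and that the generalization gap controls how much worse they do on test data.

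Existing theory covers two situations. When the model class is small relative to the sample, uniform convergence carries calibration from training data to test data (Futami and Nitanda, 2025). When the model is linear and the features are Gaussian, the miscalibration can be computed (Bai et al., 2021; Clarté et al., 2023). Neither covers the case behind the puzzle, in which the distribution is arbitrary, the ground truth is out of reach, and the model can store a constant amount of information about every training point. We therefore ask: **When a network that can memorize its sample is trained with a proper loss, how much regularization makes it calibrated, and what does it predict when it gets less?**

### 1.1 Our Contributions

We study the sample version of the structural risk minimization rule of Błasiok et al. (2023b):

$$
\hat f\in\arg\min_f\ \mathrm{Obj}_S(f),\qquad \mathrm{Obj}_S(f):=\frac1n\sum_{i=1}^n\ell(y_i,f(x_i))+\frac{\lambda\,|f|}{n}. \tag{1}
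$$

Here $f$ ranges over threshold networks of all widths and depths, $|f|$ is the description length of $f$ in nats, and $\lambda>0$ is a constant. This scaling allows networks as large as the sample. On the population, the rule is calibrated for every constant $\lambda$. On a sample, we prove the following for any number of classes.

1. **A sharp threshold.** The rule yields calibration on all distributions if $\lambda>\lambda^*$, and fails to if $\lambda<\lambda^*$. The number $1/\lambda^*$ is the mixability constant of the loss, from the theory of prediction with expert advice (Vovk, 1998).

2. **The law of the trained network.** At every $\lambda$, the network $\hat f$ is an unbiased randomization of one calibrated predictor $q$, which does not depend on the loss or on $\lambda$. The randomization solves an explicit variational problem on the simplex. We obtain the joint law of prediction and label on both training and test data.

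3. **An identity.** The smooth calibration error of $\hat f$, its squared distance from $q$, and half its generalization gap in squared loss agree up to a vanishing error.

Nothing is assumed about how labels depend on inputs. The errors are small at all but a bounded number of doublings of $n$, with a bound independent of the dimension and the distribution. We also show that some exceptional sample sizes must be allowed. Below the threshold, items 2 and 3 require that the sample is unlikely to contain the same input twice.

**Implications.** First, the loss matters in a way that the population theory does not detect. Cross-entropy has $\lambda^*=1$, and below this price the network becomes fully confident almost everywhere. The squared loss has $\lambda^*=1/2$, and with two classes it degrades gradually. The exponential loss of boosting has $\lambda^*=\infty$, so no constant price suffices.

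Second, overfitting hides a calibrated predictor without destroying it. The overconfidence is noise with mean zero, and averaging networks trained on independent samples removes it.

Third, a single learning rule produces both behaviors seen in practice, according to whether memorizing a label is worth its price. The link to networks trained by gradient descent is heuristic.

**Organization.** Section 2 states the results. Section 3 constructs networks that memorize at the best possible rate. Section 4 proves a matching lower bound and derives the law of $\hat f$. Section 5 draws the consequences for calibration. The appendices contain related work, the example with exceptional sample sizes, and helper lemmas.

## 2 Overview

Inputs lie in $\mathcal X=\{0,1\}^d$. There are $K\ge2$ labels, identified with the vertices of the probability simplex $\mathcal P\subset\mathbb R^K$. For $v\in\mathcal P$, we write $v_y$ for the probability of the label $y$ and $H(v)$ for the Shannon entropy. Logarithms are natural unless marked. We use the inner product $\langle a,b\rangle=\frac12\sum_ia_ib_i$ and its norm, so that $\mathcal P$ has diameter 1.

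The sample $S$ consists of $n$ independent draws from a distribution $\mathcal D$ on labeled inputs. The symbols $\mathbb E_{\mathcal D}$ and $\mathbb E_S$ denote averages over a point $(x,y)$ drawn from $\mathcal D$ or uniformly from $S$, with all predictors held fixed. A bold $\mathbf E$ denotes expectation over the draw of $S$. Implicit constants depend only on $K$, $\ell$ and $\lambda$.

**Definition 2.1 (Smooth calibration error).** For $f:\mathcal X\to\mathcal P$, let
$$\mathsf{smCE}(f):=\sup_\eta\ \mathbb E_{\mathcal D}\langle f-y,\eta(f)\rangle,$$
where $\eta:\mathcal P\to\mathbb R^K$ ranges over 1-Lipschitz functions with $\|\eta\|\le1$.

For $K=2$ this is the usual smooth calibration error (Kakade and Foster, 2008; Błasiok et al., 2023a), and $\|y-v\|^2$ is the usual squared loss.

**Losses.** A loss $\ell(y,v)$ takes values in $[0,\infty]$. With the convention $0\cdot\infty=0$, its entropy and divergence are
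$$G(u):=\mathbb E_{y\sim u}\,\ell(y,u),\qquad B(u,v):=\mathbb E_{y\sim u}\,\ell(y,v)-G(u).$$
We assume that $G$ is finite and $\frac12$-Hölder, and that $\ell$ is strongly proper: $B(u,v)\ge c\|u-v\|^2$ for some $c>0$. The three losses named above qualify.

**Networks.** Predictions lie on the grid $V=\{v\in\mathcal P:Mv\in\mathbb Z^K\}$, for an integer $M\ge2K$. A network is a list of layers of Boolean units, with each input bit counted as a layer of one unit. Every other layer names a list of earlier layers and is fully connected to them. Each of its units outputs $\mathbf 1[\pm\, w\cdot z\ge b]$, where $z$ is the concatenation of the named layers, $w$ is a vector of weights in $\{0,1\}$, and $b$ is an integer. The network ends with $\lceil\log_2|V|\rceil$ non-input layers of one unit each, which index an element of $V$.

A description of a network spends one bit on each weight and sign. It spends $O(\log(2+|a|))$ bits, in a fixed prefix-free code, on each integer $a$ that it mentions: counts, widths, thresholds and names. An input is named by its index, and any other layer by how far back it lies. The size $|f|$ is $\log2$ times the number of bits. Descriptions are prefix-free, so
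$$\sum_fe^{-|f|}\le1. \tag{2}$$
Our constructions have a relative overhead of order
$$\omega:=(d^3+|V|^4)\,n^{-1/5},$$
and we assume $\omega\le1$ throughout.

**The critical price.** Consider a group of training points with label frequencies $u$. Predicting $u$ costs $G(u)$ per point. The network could instead memorize a division of the group into subgroups with label frequencies $v$, and predict $v$ on each. This saves $G(u)-\mathbb E\,G(v)$ in loss, and turns out to require $H(u)-\mathbb E\,H(v)$ nats per point. The next definition compares the two.

**Definition 2.2 (Splittings and the critical price).** Let $\Phi:=G-\lambda H$. A *splitting* of $u\in\mathcal P$ is a distribution on $\mathcal P$ with mean $u$. The convex envelope $\check\Phi(u)$ is the minimum of $\mathbb E_{v\sim\nu}\Phi(v)$ over splittings $\nu$ of $u$, and a minimizer is an *optimal splitting*. We call $u$ *unstable* if $\check\Phi(u)<\Phi(u)$. The *critical price* is
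$$\lambda^*:=\inf\{\lambda'\ge0:\ G-\lambda'H\text{ is convex}\}\in(0,\infty].$$

Unstable predictions exist if and only if $\lambda<\lambda^*$. To see the link with mixability, define the *mix loss* of a distribution $\rho$ over predictions as
$$\mathrm{mix}(y,\rho):=-\lambda\log\mathbb E_{v\sim\rho}\,e^{-\ell(y,v)/\lambda}.$$
The loss is $(1/\lambda)$-mixable if, for every $\rho$, some single prediction $v$ has $\ell(y,v)\le\mathrm{mix}(y,\rho)$ for all $y$. For smooth strictly proper losses, van Erven, Reid and Williamson (2012) show that this holds exactly when $G-\lambda H$ is convex. Our proofs use only Definition 2.2.

As a warm-up, we record what optimality implies on the sample itself.

**Claim 2.3.** Let $\hat u=\mathbb E_S[y\mid\hat f]$. On every sample with distinct inputs,
$$\mathbb E_S\,B(\hat u,\hat f)+\mathbb E_S\big[\Phi(\hat u)-\check\Phi(\hat u)\big]=O(M^{-1/2}+\omega).$$
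The bound on the first term holds on every sample.

The first term is the gain from post-processing, and its bound is the argument of Błasiok et al. (2023b). The second has no analogue on the population. It says that the label frequencies behind the network's predictions avoid the unstable region.

**The reference predictor.** To describe behavior on test data, let $g$ be a network minimizing the population objective $\mathbb E_{\mathcal D}\|y-g\|^2+|g|/n$, and put
$$q:=\mathbb E_{\mathcal D}[y\mid g].$$
The predictor $q$ is perfectly calibrated. Both $\hat f$ and $g$ have size at most $An$, for the constant $A$ of Lemma C.3. Let $\mathrm{OPT}(s)$ be the least squared loss on $\mathcal D$ of a network of size at most $s$, and define
$$\Delta_n:=\mathbb E_{\mathcal D}\|y-g\|^2+\frac{|g|}n-\mathrm{OPT}(4An),\qquad \varepsilon:=\Delta_n+M^{-1/2}+\omega+\mathrm{coll}_n .$$
If $\lambda<\lambda^*$, then $\mathrm{coll}_n$ is the probability that $S$ contains a repeated input. Otherwise $\mathrm{coll}_n:=0$.

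The quantity $\Delta_n$ is small when networks of size comparable to $n$ do little better than much smaller ones. It compares networks only with each other, so it can be tiny while all of them are far from the ground truth. For example, if $\mathrm{OPT}(s)\le\mathrm{OPT}(4An)+s^{-\beta}$ at $s=n^{1/(1+\beta)}$, then $\Delta_n\le2n^{-\beta/(1+\beta)}$. With no assumption at all, $\Delta_n$ exceeds $\alpha$ in only $O(\alpha^{-1}\log\alpha^{-1})$ *doublings* $[2^j,2^{j+1})$ of large $n$ (Lemma C.4).

**Definition 2.4.** A learning rule *yields calibration* if for every $\alpha>0$ there is an $N$ with the following property. For all $d$, all $M\ge N$ and all $\mathcal D$, we have $\mathbf E\,\mathsf{smCE}(\hat f)\le\alpha$ for every $n\ge(dM)^N$ outside at most $N$ doublings.

Appendix B shows that the exceptional doublings cannot be dropped, however large the constant $\lambda$ is.

**Theorem 2.5 (Threshold).**

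(a) If $\lambda>\lambda^*$, rule (1) yields calibration. Moreover, for every $\mathcal D$ and $n$,
$$\mathbf E\,\mathsf{smCE}(\hat f)=O(\varepsilon^{1/12}).$$

(b) If $\lambda<\lambda^*$, rule (1) does not yield calibration. Moreover, for every $\mathcal D$ and $n$,
$$\mathbf E\,\mathsf{smCE}(\hat f)\ge\Omega\Big(\big(\mathbb E_{\mathcal D}[\Phi(q)-\check\Phi(q)]\big)^4\Big)-O(\varepsilon^{1/12}).$$

The threshold comes from a description of $\hat f$ that holds on both sides of it.

**Theorem 2.6 (Law of the trained network).** For every $\lambda>0$, every $\mathcal D$ and $n$, and every fixed network $h$ of size at most $An$:

(a) On test data the label follows $q$:
$$\mathbf E\,\mathbb E_{\mathcal D}\big\|\mathbb E_{\mathcal D}[y\mid g,h,\hat f]-q\big\|=O(\varepsilon^{1/6}).$$

(b) On training data the label follows $\hat f$:
$$\mathbf E\,\mathbb E_S\big\|\mathbb E_S[y\mid g,h,\hat f]-\hat f\big\|=O(\varepsilon^{1/6}).$$

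(c) The laws of $(g,h,\hat f)$ under $S$ and under $\mathcal D$ are at expected total variation distance $O(\varepsilon^{1/6})$.

(d) The network is an unbiased randomization of $q$:
$$\mathbf E\,\mathbb E_{\mathcal D}\big\|\mathbb E_{\mathcal D}[\hat f\mid g,h]-q\big\|=O(\varepsilon^{1/6}).$$

(e) The randomization is a nearly optimal splitting:
$$\mathbf E\,\mathbb E_{\mathcal D}\,\Phi(\hat f)\le\mathbb E_{\mathcal D}\,\check\Phi(q)+O(\varepsilon^{1/12}).$$

**Theorem 2.7 (Calibration and generalization).** Let
$$\sigma^2:=\mathbb E_{\mathcal D}\|\hat f-q\|^2,\qquad\mathsf{gap}:=\mathbb E_{\mathcal D}\|y-\hat f\|^2-\mathbb E_S\|y-\hat f\|^2 .$$
Whichever loss is used for training,
$$\mathbf E\,\big|\mathsf{smCE}(\hat f)-\sigma^2\big|+\mathbf E\,\big|\tfrac12\mathsf{gap}-\sigma^2\big|=O(\varepsilon^{1/6}).$$
The average $\bar f$ of $k$ networks trained on independent samples satisfies $\mathbf E\,\mathbb E_{\mathcal D}\|\bar f-q\|^2\le1/k+O(\varepsilon^{1/6})$.

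**Corollary 2.8 (Exact limit).** Let $U\subseteq\mathcal P$ be a closed set in which each $u$ has a unique optimal splitting $\pi_u$. Consider instances in which $q$ takes its values in $U$. As $\varepsilon\to0$, uniformly over these instances and in expected Wasserstein distance:

- The test law of $(q,\hat f,y)$ approaches the law obtained by drawing $q$, and then $\hat f\sim\pi_q$ and $y\sim q$ independently.
- The training law approaches the law obtained by drawing $q$, then $\hat f\sim\pi_q$, and then $y\sim\hat f$.

Moreover, $\mathsf{smCE}(\hat f)-\mathbb E_{\mathcal D}\,\mathbb E_{v\sim\pi_q}\|v-q\|^2\to0$ in mean.

**Squared loss.** Here $G(v)=\frac12(1-\sum_iv_i^2)$. The function $\Phi$ is convex exactly when $\lambda\sum_ia_i^2/v_i\ge\sum_ia_i^2$ for all interior $v$ and all $a$ with $\sum_ia_i=0$. For such $a$,
$$\sum_ia_i^2/v_i\ge\Big(\sum_i|a_i|\Big)^2\ge2\sum_ia_i^2,$$
and this is tight near the midpoint of an edge. So $\lambda^*=1/2$ for every $K$.

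Take $K=2$ and $\lambda<1/2$, and identify $\mathcal P$ with $[0,1]$. Then $\Phi$ has two minima $a$ and $1-a$, where $a<1/2$ solves $1-2a=\lambda\log\frac{1-a}a$, and it is strictly convex outside them. Thus the network keeps every prediction outside $(a,1-a)$, and rounds every prediction inside randomly to an endpoint. Its calibration error approaches
$$\mathbb E_{\mathcal D}\big[(q-a)_+(1-a-q)_+\big].$$
At $\lambda=0.4$, for instance, a fair coin is reported as about $14.5\%$ or $85.5\%$.

With $K\ge3$ classes the transition can be discontinuous. Let $q$ be the uniform vector $u_0$. Up to scaling and a constant, $\Phi$ is the mean-field Potts free energy at inverse temperature $1/\lambda$. Put $\lambda_K=\frac{K-2}{2(K-1)\log(K-1)}$. By Ellis and Wang (1990), the only minimizer of $\Phi$ is $u_0$ when $\lambda>\lambda_K$. When $\lambda<\lambda_K$, the minimizers are the $K$ points $sy+(1-s)u_0$, one for each label $y$, for some $s>\frac{K-2}{K-1}$. So as $\lambda$ falls through $\lambda_K$, the network's confidence on pure noise jumps from $1/K$ to more than $1-1/K$.

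**Cross-entropy loss.** Here $G=H$, so $\Phi=(1-\lambda)H$ and $\lambda^*=1$. For $\lambda>1$ the network predicts $q$. For $\lambda<1$ the optimal splitting is supported on the vertices. The network then reports a label drawn from $q$ with full confidence, and its calibration error approaches $\mathbb E_{\mathcal D}\|y-q\|^2$.

**Exponential loss.** For $K=2$ and $\ell(y,v)=\sqrt{(1-v_y)/v_y}$, we have $G(v)=2\sqrt{v(1-v)}$. Then $\Phi''(v)<0$ whenever $v(1-v)<1/(4\lambda^2)$, so $\lambda^*=\infty$.

## 3 Memorization as Randomized Post-processing

We show that a network can attain, on its own sample, the mix loss of any randomized post-processing of another network. It stores the seed of a pseudorandom generator whose outputs happen to fit the labels well. Manoj and Srebro (2023) and Harel et al. (2024) use stored seeds in this way for exact interpolation. The version below trades seed length against loss.

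**Lemma 3.1.** Let $x_1,x_2,\dots$ be at most $n$ distinct inputs, with weight functions $w_i:V\to[0,1]$. Let $f_0$ be a network of size at most $An$, and let $\rho_a$ be a distribution on $V$ for each $a\in V$. Then some network $f$ satisfies
$$|f|-\sum_i\log w_i(f(x_i))\ \le\ |f_0|-\sum_i\log\mathbb E_{v\sim\rho_{f_0(x_i)}}w_i(v)+O(\omega n).$$

*Proof.* We may assume that the right side is finite.

*Keys.* Let $b=d+\lceil\log_2(n|V|)\rceil$, and embed $\mathcal X$ in the field $\mathbb F$ of order $2^b$. Order $\mathbb F$ as bit strings. For each $a\in V$, partition $\mathbb F$ into intervals $I_{a,v}$, for $v\in V$, of density at least $(1-1/n)\rho_a(v)$. This is possible because rounding the lengths up uses at most $|V|\le2^b/n$ extra elements.

Let $L=\lceil n^{1/4}\rceil$. A *key* is a polynomial $\theta$ over $\mathbb F$ of degree less than $L$, written with $r=Lb$ bits. Define $f_\theta(x)=v$ when $\theta(x)\in I_{f_0(x),v}$. For a uniformly random key, the values of $f_\theta$ at any $L$ distinct inputs are independent.

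*Good keys.* Sort the inputs lexicographically and cut them into $J\le\lceil n/L\rceil$ consecutive blocks of at most $L$ inputs. For block $j$, let
$$W_j(\theta)=\prod_{i\in\text{block }j}w_i(f_\theta(x_i)),$$
and let $Z_j$ be its mean over keys. By independence,
$$-\sum_j\log Z_j\le-\sum_i\log\mathbb E_{v\sim\rho_{f_0(x_i)}}w_i(v)+O(1).$$
List the $2^r$ values of $W_j$ in decreasing order. Since $\sum_{k\le2^r}1/k\le r+1$, there is a $k$ for which the $k$th value is at least $2^rZ_j/((r+1)k)$. So there is a set $\Gamma_j$ of keys, of density $p_j=k2^{-r}$, on which
$$-\log W_j+\log(1/p_j)\le-\log Z_j+\log(r+1). \tag{3}$$

*Seeds.* Put $t_j=\lceil\log_2(2n/p_j)\rceil$ and $t=\max_jt_j=O(r)$. Let $\Lambda:\mathbb F_2^t\to\mathbb F_2^r$ be a uniformly random affine map. Pad the $2^{t_j}$ strings of length $t_j$ with zeros. Their images under $\Lambda$ are uniform and pairwise independent. By Chebyshev's inequality, they all miss $\Gamma_j$ with probability at most $1/(p_j2^{t_j})\le1/(2n)$. Hence there is one $\Lambda$ such that every block has a seed $s_j$ of length $t_j$ whose image lies in $\Gamma_j$.

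*The network.* An AND, OR or NOT gate is a layer of one unit and costs $O(\log n)$ bits. The network first computes $f_0(x)$. With $O(Jd)$ gates, it then computes the indicators of $J$ lexicographic intervals that partition $\mathcal X$, each containing one block.

For each seed length $\tau$ that occurs, add a layer of $\tau$ units, fully connected to the indicators of the blocks with $t_j=\tau$. Its weights are the bits of their seeds, and its thresholds are 1. These layers have $\sum_jt_j$ weights in total, and the rest of their description takes $O((J+t^2)\log n)$ bits. If $x$ is in interval $j$, one of these layers outputs $s_j$ and the others output zeros. A further $t$ units, costing $O(t^3\log n)$ bits, take the coordinatewise OR and produce the padded seed.

Finally, $O(rt+Lb^2+|V|^2b)$ gates compute $\theta=\Lambda(s_j)$, evaluate $\theta(x)$, and output $f_\theta(x)$. In total,
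$$|f|\le|f_0|+\sum_j\log(1/p_j)+O\big((n^{3/4}b^3+|V|^4)\log n\big),$$
and the last term is $O(\omega n)$. Summing (3) over the blocks completes the proof. ∎

Take $w_i(v)=e^{-\ell(y_i,v)/\lambda}$. On every sample with distinct inputs, the lemma gives
$$\mathrm{Obj}_S(\hat f)\le\mathbb E_S\,\mathrm{mix}(y,\rho_{f_0(x)})+\lambda|f_0|/n+O(\omega). \tag{4}$$
We next choose $\rho$. Below, $[v]\in V$ denotes the rounding of $v$ from Lemma C.1.

**Lemma 3.2.** For every $u\in\mathcal P$, there is a distribution $\rho$ on $V$ with
$$\mathbb E_{y\sim u}\,\mathrm{mix}(y,\rho)\le\check\Phi(u)+\lambda H(u)+O(M^{-1/2}).$$

*Proof.* Draw $v$ from an optimal splitting $\nu$ of $u$, and let $\rho$ be the law of $[v]$. Then draw $y\sim v$. The label has law $u$, and given $y$, the law of $v$ has density $v_y/u_y$ with respect to $\nu$. Therefore
$$e^{-\mathrm{mix}(y,\rho)/\lambda}\ge\mathbb E\big[(u_y/v_y)\,e^{-\ell(y,[v])/\lambda}\ \big|\ y\big].$$
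By Jensen's inequality, $\mathrm{mix}(y,\rho)\le\mathbb E[\ell(y,[v])+\lambda\log(v_y/u_y)\mid y]$. Average over $y$ and apply Lemma C.1. The result is at most $\mathbb E[G(v)-\lambda H(v)]+\lambda H(u)+O(M^{-1/2})$. ∎

*Proof of Claim 2.3.* The training loss of $\hat f$ is $\mathbb E_SG(\hat u)+\mathbb E_SB(\hat u,\hat f)$. Apply (4) with $f_0=\hat f$, choosing $\rho_a$ by Lemma 3.2 for the label frequencies on $\{\hat f=a\}$. The size terms cancel, leaving
$$\mathbb E_SG(\hat u)+\mathbb E_SB(\hat u,\hat f)\le\mathbb E_S[\check\Phi(\hat u)+\lambda H(\hat u)]+O(M^{-1/2}+\omega).$$
This is the first assertion. On an arbitrary sample, compare $\hat f$ with its post-processing $[\hat u]$. By Lemmas C.1 and C.2, that network has size at most $|\hat f|+O(\omega n)$ and training loss at most $\mathbb E_SG(\hat u)+O(M^{-1/2})$. This gives the second assertion. ∎

## 4 The Law of the Trained Network

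The construction of Section 3 cannot be improved by much, and any network that matches it must behave like it. We prove this for an arbitrary learning rule satisfying two conditions. Its objective must be as good as memorizing on top of $g$, and combining its output with $g$ must not help on test data.

**Proposition 4.1.** Fix functions $g,h:\mathcal X\to V$, let $q=\mathbb E_{\mathcal D}[y\mid g]$, and let $\omega\le\varepsilon=O(1)$. Let $\hat f$ be the output of any learning rule that returns networks, and write $u=\mathbb E_{\mathcal D}[y\mid g,h,\hat f]$. Suppose that

(i) $\mathbf E\,\mathrm{Obj}_S(\hat f)\le\mathbb E_{\mathcal D}[\check\Phi(q)+\lambda H(q)]+O(\varepsilon)$, and

(ii) $\mathbf E\,\mathbb E_{\mathcal D}\|u-q\|^2=O(\varepsilon)$.

Then conclusions (a)–(e) of Theorem 2.6 hold.

*Proof.* Let $z=(g,h,\hat f)$ and $\hat u=\mathbb E_S[y\mid z]$. Let $P$ and $\hat P$ be the laws of $(z,y)$ under $\mathcal D$ and $S$, and let
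$$R:=\mathrm{KL}(\hat P_z\,\|\,P_z)$$
be the divergence between their $z$-marginals. Almost surely every sample point has positive probability, so the logarithms below are finite.

*Step 1: size pays for the difference between training and test laws.* For a fixed network $f$, define $P^f$ and $\hat P^f$ in the same way. They live on $T=K|V|^3$ outcomes. There are at most $(n+1)^T$ possible empirical laws $Q$, and each occurs with probability at most $e^{-n\mathrm{KL}(Q\|P^f)}$ (Cover and Thomas, 2006, Section 11.1). Together with (2), this gives
$$\mathbf E\,e^{n\mathrm{KL}(\hat P\|P)-|\hat f|}\le\sum_fe^{-|f|}\,\mathbf E\,e^{n\mathrm{KL}(\hat P^f\|P^f)}\le(n+1)^T.$$
By Jensen's inequality, every learning rule satisfies
$$\mathbf E\,\mathrm{KL}(\hat P\|P)\le\mathbf E\,|\hat f|/n+O(\omega). \tag{5}$$
By the chain rule,
$$\mathrm{KL}(\hat P\|P)=R-\mathbb E_SH(\hat u)+\mathbb E_S\log\frac1{q_y}-\mathbb E_S\log\frac{u_y}{q_y}. \tag{6}$$
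The third term has expectation $\mathbb E_{\mathcal D}H(q)$, because $q$ does not depend on $S$.

*Step 2: the last term in (6).* Condition (ii) controls $u-q$ under the test law, but we need it under the training law. We pay for this change of measure with half of $R$. Let $\gamma=\varepsilon^{1/3}$ and
$$\varphi(z)=\max\{1,\sqrt2\,\|u-q\|/\gamma\}.$$
Since $|u_y-q_y|\le\sqrt2\,\|u-q\|$, we have $u_y/q_y\le(1+\gamma/q_y)\,\varphi(z)$. The Donsker–Varadhan inequality gives
$$\mathbb E_S\log\varphi^2\le R+\log\mathbb E_{\mathcal D}\,\varphi^2\le R+2\gamma^{-2}\,\mathbb E_{\mathcal D}\|u-q\|^2 .$$
Also $\mathbf E\,\mathbb E_S[1/q_y]=\mathbb E_{\mathcal D}[1/q_y]\le K$. Hence
$$\mathbf E\,\mathbb E_S\log\frac{u_y}{q_y}\le K\gamma+\tfrac12\mathbf ER+O(\varepsilon/\gamma^2)=\tfrac12\mathbf ER+O(\varepsilon^{1/3}).$$
Combining this with (5) and (6),
$$\mathbf E\,|\hat f|/n\ge\tfrac12\mathbf ER-\mathbf E\,\mathbb E_SH(\hat u)+\mathbb E_{\mathcal D}H(q)-O(\varepsilon^{1/3}). \tag{7}$$

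*Step 3: three nonnegative terms.* Since $\hat f$ is a function of $z$, its training loss is $\mathbb E_SG(\hat u)+\mathbb E_SB(\hat u,\hat f)$. Take expectations, add $\lambda$ times (7), and compare with (i):
$$\mathbf E\,\mathbb E_SB(\hat u,\hat f)+\frac\lambda2\,\mathbf ER+\Big(\mathbf E\,\mathbb E_S\Phi(\hat u)-\mathbb E_{\mathcal D}\check\Phi(q)\Big)\le O(\varepsilon^{1/3}). \tag{8}$$
The first two terms are nonnegative. To see that the third is too, draw $S$ and then a uniform point of $S$. For each $a\in V$,
$$\mathbf E\,\mathbb E_S[\hat u\,\mathbf 1_{g=a}]=\mathbf E\,\mathbb E_S[y\,\mathbf 1_{g=a}]=\mathbb E_{\mathcal D}[q\,\mathbf 1_{g=a}].$$
So the law of $\hat u$ given $g=a$ is a splitting of the corresponding value of $q$, and the definition of $\check\Phi$ applies. Each of the three terms in (8) is therefore $O(\varepsilon^{1/3})$.

*Step 4: conclusions.* Part (a) follows from (ii). Strong properness gives $\mathbf E\,\mathbb E_S\|\hat u-\hat f\|^2=O(\varepsilon^{1/3})$, which implies (b). Pinsker's inequality gives (c).

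The quantity $\mathbb E_{\mathcal D}\|\mathbb E_{\mathcal D}[\hat f\mid g,h]-q\|$ in (d) is the supremum of $\mathbb E_{\mathcal D}\langle\hat f-q,\psi\rangle$ over functions $\psi$ of $(g,h)$ with $\|\psi\|\le1$. Write
$$\mathbb E_{\mathcal D}\langle\hat f-q,\psi\rangle=(\mathbb E_{\mathcal D}-\mathbb E_S)\langle\hat f,\psi\rangle+\mathbb E_S\langle\hat f-\hat u,\psi\rangle+(\mathbb E_S-\mathbb E_{\mathcal D})\langle y,\psi\rangle+\mathbb E_{\mathcal D}\langle u-q,\psi\rangle .$$
Uniformly in $\psi$, the first, second and fourth terms are controlled by (c), (b) and (a). The third is at most the $\ell_1$ distance between the empirical and true laws of $(g,h,y)$. These variables do not involve $\hat f$, so that distance has expectation at most $\sqrt{K|V|^2/n}=O(\sqrt\omega)$. This proves (d).

Finally, $\Phi$ is bounded and $\frac12$-Hölder. By (b), replacing $\mathbb E_S\Phi(\hat u)$ with $\mathbb E_S\Phi(\hat f)$ costs $O(\varepsilon^{1/12})$ in expectation. By (c), passing to $\mathbb E_{\mathcal D}\Phi(\hat f)$ costs a further $O(\varepsilon^{1/6})$. The bound on the third term of (8) now gives (e). ∎

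*Proof of Theorem 2.6.* We check the two conditions for rule (1). Since $\mathbb E_{\mathcal D}\|y-g\|^2\ge\mathrm{OPT}(4An)$, we have $|g|/n\le\Delta_n$.

For (i), suppose first that $\lambda\ge\lambda^*$, so that $\check\Phi+\lambda H=G$. The post-processing $[q]$ of $g$ has size $O(\varepsilon n)$ and expected training loss at most $\mathbb E_{\mathcal D}G(q)+O(\varepsilon)$, which suffices.

If $\lambda<\lambda^*$, apply (4) with $f_0=g$, choosing $\rho_a$ by Lemma 3.2 for the value of $q$ on $\{g=a\}$. The mix loss is nonnegative, so samples with distinct inputs contribute at most $\mathbb E_{\mathcal D}[\check\Phi(q)+\lambda H(q)]+O(\varepsilon)$ to the expectation. The other samples contribute $O(\mathrm{coll}_n)$, by Lemma C.3.

For (ii), the predictor $[u]$ is a function of $(g,h,\hat f)$. By Lemma C.3, it is computed by a network of size at most $4An$. Hence
$$\mathrm{OPT}(4An)\le\mathbb E_{\mathcal D}\|y-[u]\|^2\le\mathbb E_{\mathcal D}\|y-u\|^2+K^2/M^2 .$$
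By orthogonality of conditional expectations,
$$\mathbb E_{\mathcal D}\|u-q\|^2\le\mathbb E_{\mathcal D}\|u-g\|^2=\mathbb E_{\mathcal D}\|y-g\|^2-\mathbb E_{\mathcal D}\|y-u\|^2\le\Delta_n+K^2/M^2.\qquad∎$$

## 5 Calibration and the Critical Price

In this section, letters (a)–(e) refer to Theorem 2.6, with $h$ constant unless stated otherwise. We keep the notation $u$ and $\hat u$ from Section 4.

### 5.1 Calibration Error and the Generalization Gap

*Proof of Theorem 2.7.* For every test function $\eta$,
$$\mathbb E_{\mathcal D}\langle\hat f-y,\eta(\hat f)\rangle=\mathbb E_{\mathcal D}\langle\hat f-q,\eta(\hat f)-\eta(q)\rangle+\mathbb E_{\mathcal D}\langle\hat f-q,\eta(q)\rangle+\mathbb E_{\mathcal D}\langle q-u,\eta(\hat f)\rangle .$$
The last two terms are controlled uniformly in $\eta$ by (d) and (a). The first is at most $\sigma^2$, with equality for $\eta(v)=v$. This proves the statement about $\mathsf{smCE}$.

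For the gap, expand
$$\mathbb E_{\mathcal D}\|y-\hat f\|^2=\mathbb E_{\mathcal D}\|y-q\|^2+\sigma^2-2\,\mathbb E_{\mathcal D}\langle u-q,\hat f-q\rangle,$$
$$\mathbb E_S\|y-\hat f\|^2=\mathbb E_S\|y-q\|^2-\mathbb E_S\|\hat f-q\|^2-2\,\mathbb E_S\langle\hat u-\hat f,\hat f-q\rangle .$$
The inner products are controlled by (a) and (b). The two losses of $q$ differ by at most $n^{-1/2}$ in mean. By (c), $\mathbb E_S\|\hat f-q\|^2$ differs from $\sigma^2$ by $O(\varepsilon^{1/6})$ in mean. Subtracting gives $\mathbf E|\mathsf{gap}-2\sigma^2|=O(\varepsilon^{1/6})$.

Finally, let $\hat f'$ be trained on an independent sample. Condition on it and apply (d) with $h=\hat f'$. This gives $\mathbf E\,|\mathbb E_{\mathcal D}\langle\hat f-q,\hat f'-q\rangle|=O(\varepsilon^{1/6})$. Expanding $\|\bar f-q\|^2$ proves the last assertion. ∎

*Proof of Corollary 2.8.* The function $\check\Phi$ is convex, and it is lower semicontinuous by compactness. Such a function on a simplex is continuous (Rockafellar, 1970, Theorem 10.2). For $p\in U$ and a distribution $\nu$ on $\mathcal P$ with mean $\bar\nu$, let
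$$F(p,\nu)=\|\bar\nu-p\|+\mathbb E_\nu\Phi-\check\Phi(\bar\nu).$$
This is a continuous nonnegative function on a compact space, and it vanishes exactly when $\nu=\pi_p$. In particular, $p\mapsto\pi_p$ has a compact graph and is continuous. By compactness, for each $\alpha>0$ there is a $C_\alpha$ such that the Wasserstein distance satisfies
$$W_1(\nu,\pi_p)\le\alpha+C_\alpha F(p,\nu).$$

Take $\nu$ to be the law of $\hat f$ given $g$ under $\mathcal D$. By (d), (e) and the uniform continuity of $\check\Phi$, we have $\mathbf E\,\mathbb E_{\mathcal D}F(q,\nu)\to0$. Hence $\mathbf E\,\mathbb E_{\mathcal D}W_1(\nu,\pi_q)\to0$. The test law now follows from (a), the training law from (b) and (c), and the formula for $\mathsf{smCE}$ from Theorem 2.7. ∎

### 5.2 The Threshold

*Proof of Theorem 2.5.* Suppose $\lambda>\lambda^*$, and let $m=\mathbb E_{\mathcal D}[\hat f\mid g]$. The function $\Phi$ is a convex function plus $-(\lambda-\lambda^*)H$. By the inequalities of Jensen and Pinsker,
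$$\mathbb E_{\mathcal D}\Phi(\hat f)-\mathbb E_{\mathcal D}\Phi(m)\ge(\lambda-\lambda^*)\,\mathbb E_{\mathcal D}\mathrm{KL}(\hat f\,\|\,m)\ge(\lambda-\lambda^*)\,\mathbb E_{\mathcal D}\|\hat f-m\|^2 .$$
Here $\check\Phi=\Phi$. By (d), (e) and Hölder continuity, the left side has expectation $O(\varepsilon^{1/12})$. Using (d) again gives $\mathbf E\sigma^2=O(\varepsilon^{1/12})$, and Theorem 2.7 gives the upper bound on the calibration error. By Lemma C.4, the rule yields calibration.

Now suppose $\lambda<\lambda^*$. By (e) and Hölder continuity,
$$\mathbb E_{\mathcal D}[\Phi(q)-\check\Phi(q)]\le\mathbf E\,\mathbb E_{\mathcal D}[\Phi(q)-\Phi(\hat f)]+O(\varepsilon^{1/12})\le O\big((\mathbf E\sigma^2)^{1/4}\big)+O(\varepsilon^{1/12}).$$
With Theorem 2.7, this gives the lower bound.

Pick an unstable $p\in\mathcal P$. Let $x$ be uniform, and let $y\sim p$ independently of $x$. Then $q\equiv p$ and $\mathrm{coll}_n\le n^22^{-d}$. Comparing $g$ with the constant $[p]$ shows that $\Delta_n=O(M^{-2}+\omega)$. So for large $M$ and $d$, the expected calibration error exceeds a positive constant at every $n$ between a fixed polynomial in $(d,M)$ and $2^{d/3}$. As $d$ grows, this range contains arbitrarily many doublings beyond any given polynomial. The rule therefore does not yield calibration. ∎

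### 5.3 Other Regularizers

The numerical value of the threshold depends on measuring size in nats. The role of mixability does not.

**Theorem 5.1.** Suppose each $\ell(y,\cdot)$ is continuous as a map into $[0,\infty]$. Let $\mu$ be any penalty with $\lambda_1|f|\le\mu(f)\le\lambda_2|f|$, for constants $0<\lambda_1\le\lambda_2$. Then minimizing $\mathbb E_S\,\ell(y,f)+\mu(f)/n$ yields calibration if $\lambda_1>\lambda^*$, and does not if $\lambda_2<\lambda^*$. In particular, some positive multiple of $\mu$ yields calibration if and only if $\lambda^*<\infty$.

*Proof.* Constants, including $A$, may now depend on $\lambda_1$ and $\lambda_2$.

Suppose $\lambda_1>\lambda^*$. Comparison with $[q]$ verifies condition (i) of Proposition 4.1 at $\lambda=\lambda_1$, and condition (ii) holds as before. The upper bound in Theorem 2.5 used only the conclusions of that proposition, so it holds here too.

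Suppose $\lambda_2<\lambda^*$. Define $\Phi$ with $\lambda=\lambda_2$, and take the distribution at the end of Section 5.2. Put $\gamma=\Phi(p)-\check\Phi(p)>0$. The minimum of the new objective is at most that of (1). By (4) and Lemma 3.2,
$$\mathbf E\,\mathbb E_S\,\ell(y,\hat f)\le G(p)-\gamma+O(\varepsilon).$$
Choose $t>0$ so that $\ell(y,v)\ge\ell(y,p)-\gamma/2$ whenever $\|v-p\|\le t$ and $p_y>0$. Let $\hat\beta$ and $\beta$ be the expected training and test probabilities that $\|\hat f-p\|>t$. Since the loss is nonnegative,
$$\mathbf E\,\mathbb E_S\,\ell(y,\hat f)\ge G(p)-\gamma/2-O(\hat\beta).$$
So $\hat\beta=\Omega(1)$ when $\varepsilon$ is small. By (5), data processing and the convexity of KL divergence, $\hat\beta\log(1/\beta)\le A+O(1)$. Hence $\beta=\Omega(1)$.

The test function $\eta(v)=v-p$ now gives $\mathbf E\,\mathsf{smCE}(\hat f)\ge\mathbf E\,\mathbb E_{\mathcal D}\|\hat f-p\|^2\ge t^2\beta$. This holds over the same range of $n$ as in Section 5.2. ∎

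**Discussion: Why mixability?** By storing a well-chosen seed, a network attains the mix loss on its own sample, with the cost of storage included. Mixability says that a single prediction, made without seeing the label, does at least as well. So the condition that lets an online learner aggregate experts is also the condition under which memorizing unpredictable labels does not pay.

## 6 Conclusion

On the population, structural risk minimization with a proper loss is calibrated because post-processing is cheap. On a sample, memorization competes with post-processing, and the mixability constant of the loss decides the outcome. When memorization pays, the network splits each unstable prediction into stable ones with the same mean. The variance of this splitting is both its calibration error and half its generalization gap.

**Limitations.** The results concern minimizers of a description-length objective. Proposition 4.1 applies to any rule that meets its two conditions, but we do not show that gradient descent does. The guarantees are silent at the exceptional doublings, so reaching a good sample size can take exponentially many samples in $\mathrm{poly}(1/\alpha)$ under our worst-case bound. The exponents are not optimized, and the sample size needed to make $\omega$ small grows exponentially with $K$. At $\lambda=\lambda^*$ exactly, Corollary 2.8 gives calibration when $\Phi$ is strictly convex, but leaves cross-entropy undecided.

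## A Additional Related Works

**Minimum Description Length.** For log loss, Barron and Cover (1991) prove risk bounds for two-part codes with $\lambda>1$, which are informative when the truth is well approximated by short descriptions. Mixability plays the corresponding role for other losses in well-specified or convex models (van Erven et al., 2015). The sufficiency of $\lambda>\lambda^*$ in Theorem 2.5 is a relative of these results that needs neither assumption. The main additions here are the matching converse and the law of the network below the threshold.

Grünwald and Langford (2007) and Zhu and Srebro (2025) study zero-one error under worst-case description languages. Zhu and Srebro show that no constant $\lambda$ gives consistency in that setting. Our language is closed under combining models, which is what makes a finite threshold possible.

**Interpolation.** The closest proof technique is that of Manoj and Srebro (2023) and Harel et al. (2024). They match a seed-based memorizer with an information-theoretic lower bound. This determines the test error of minimal interpolators when a small teacher is corrupted by independent label noise, and bounds it under arbitrary noise. We follow that plan for probabilistic predictors and partial memorization, without a teacher. The picture of an overfit classifier as a sampler is due to Nakkiran and Bansal (2020), who support it by experiments and prove it for nearest neighbors.

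**Plateaus.** The observation that the loss can drop substantially at only a few model sizes underlies the multicalibration theorem of Błasiok et al. (2024), which concerns population minimizers. Lemma C.4 applies it on a logarithmic scale.

**Lossy Compression.** The function $\check\Phi+\lambda H$ is a rate–distortion Lagrangian. Donoho (2002) and Weissman and Ordentlich (2005) show that optimal lossy descriptions of a noisy signal resemble draws from the optimal test channel. Their results concern the encoded sequence, whereas calibration concerns unseen inputs. Solving such problems with a convex envelope is standard in the economics of rational inattention (Caplin, Dean and Leahy, 2019). Caplin, Martin and Marx (2022) propose costly information acquisition as an empirical model of trained classifiers.

## B Exceptional Sample Sizes Are Necessary

**Proposition B.1.** Let $K=2$ and let $\ell$ be the cross-entropy. For every $\lambda>0$, there are $c>0$ and an integer $k$ with the following property. For every large enough $M$, and then every large enough $d$, some distribution has $\mathbf E\,\mathsf{smCE}(\hat f)\ge c$ at $n=k2^d$.

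*Proof.* Write labels as bits, and write a prediction as $v\in[0,1]$, with $v_1=v$ and $v_0=1-v$. Let $k=\lceil4\lambda\rceil$. Let $x$ be uniform and $y=Y(x)$, for a uniformly random function $Y$. In this proof $\mathbf E$ also averages over $Y$. A lower bound on that average gives one for some $Y$. We fix $M$ and let $d\to\infty$, so $\omega\to0$.

Let $N_x$ count the occurrences of $x$ in $S$, and put $\xi_x=(N_x,Y(x))$. Define $w((N,y),v)=v_y^{N/\lambda}$, with $0^0=1$. Then $\hat f$ minimizes $|f|-\sum_x\log w(\xi_x,f(x))$. Let $P$ be the law of a Poisson variable of mean $k$ paired with an independent fair bit. The sequence $\xi=(\xi_x)_x$ is distributed as independent draws from $P$ conditioned on $\sum_xN_x=n$, an event of probability at least $1/(e\sqrt n)$.

*A change of measure.* Choose a distribution $\rho$ on $V$ maximizing $\mathbb E_P\log W$, where $W(\cdot)=\mathbb E_{v\sim\rho}w(\cdot,v)$. The maximum exists by upper semicontinuity. By concavity we may take $\rho$ symmetric under $v\mapsto1-v$, so that $W$ depends only on $N$. Moving a little mass to any $v\in V$ shows that
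$$Z_v:=\mathbb E_P[w(\cdot,v)/W]\le1.$$
Let $Q_v$ be the law with density $w(\cdot,v)/(WZ_v)$ with respect to $P$. By Lemma 3.1 with $f_0$ constant, we always have
$$e^{-|\hat f|}\prod_x\frac{w(\xi_x,\hat f(x))}{W(\xi_x)}\ge e^{-O(\omega n)} .$$
So for any events $\mathcal E_f$ indexed by networks, summing over $f$ and using (2) gives
$$\Pr[\xi\in\mathcal E_{\hat f}]\le e^{O(\omega n)}\,\sup_f\Big(\bigotimes_xQ_{f(x)}\Big)(\mathcal E_f). \tag{9}$$

*A statistic with positive mean.* For a cutoff $N_0$, let
$$\chi((N,y),v)=(1-N/\lambda)\,(v-y)\,(v-\tfrac12)\,\mathbf 1[N\le N_0].$$
Under $Q_v$ and given $N$, the label has mean $v^{N/\lambda}/(v^{N/\lambda}+(1-v)^{N/\lambda})$. This lies between $1/2$ and $v$ when $N\le\lambda$, and beyond $v$ when $N\ge\lambda$. So $\chi$ has nonnegative conditional mean for every $N$. Since $Q_v(N=0)=e^{-k}/Z_v\ge e^{-k}$, its mean is at least $e^{-k}(v-\frac12)^2$.

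Hoeffding's inequality and (9) now give
$$\mathbf E\,2^{-d}\sum_x\chi(\xi_x,\hat f(x))\ge e^{-k}\,\mathbf E\,\mathbb E_{\mathcal D}(\hat f-\tfrac12)^2-o(1).$$
Because $\mathbf EN_x^2\le k^2+k$, removing the cutoff changes the left side by $O(1/N_0)$. Without the cutoff, the average of $\chi$ equals
$$\mathbb E_{\mathcal D}\big[(\hat f-y)(\hat f-\tfrac12)\big]-\frac k\lambda\,\mathbb E_S\big[(\hat f-y)(\hat f-\tfrac12)\big].$$
The first term is at most $\mathsf{smCE}(\hat f)$. By Claim 2.3, the second has absolute value $O(M^{-1/4})+o(1)$. Since $N_0$ is arbitrary,
$$\mathbf E\,\mathsf{smCE}(\hat f)\ge e^{-k}\,\mathbf E\,\mathbb E_{\mathcal D}(\hat f-\tfrac12)^2-O(M^{-1/4})-o(1).$$

*The network is confident.* Apply Lemma 3.1 with $\rho$ uniform on $\{0,1\}$. It shows that the training loss is at most $(\log2)/4+o(1)$. A prediction in $[1/3,2/3]$ costs at least $\log(3/2)$. So for large $d$, at least half the sample lies in $X'=\{x:|\hat f(x)-\frac12|>\frac16\}$. By Cauchy–Schwarz,
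$$k/2\le\mathbf E\,2^{-d}\sum_{x\in X'}N_x\le\big(\mathbf E\,2^{-d}|X'|\big)^{1/2}(k^2+k)^{1/2}.$$
Hence $\mathbf E\,2^{-d}|X'|\ge1/8$ and $\mathbf E\,\mathbb E_{\mathcal D}(\hat f-\frac12)^2\ge1/288$. Take $c=e^{-k}/300$. ∎

## C Helper Lemmas

**Lemma C.1 (Rounding).** Every $v\in\mathcal P$ has a rounding $[v]\in V$ with $[v]\ge(1-K/M)v$ coordinatewise, $\|[v]-v\|\le K/M$, and $\mathbb E_{y\sim v}\,\ell(y,[v])\le G(v)+O(M^{-1/2})$.

*Proof.* The integers $\lceil(M-K)v_i\rceil$ sum to at most $M$. Add the remainder to one of them and divide by $M$. With $t=K/M\le1/2$, we get $[v]=(1-t)v+tv'$ for some $v'\in\mathcal P$, which gives the distance bound. Since the loss is nonnegative,
$$(1-t)\,\mathbb E_{y\sim v}\,\ell(y,[v])\le G([v])\le G(v)+O(\sqrt t).\qquad∎$$

**Lemma C.2 (Combining networks).** Let $f_1,\dots,f_r$, with $0\le r\le3$, be networks of total size $s$. For any $\kappa:V^r\to V$, the function $\kappa(f_1,\dots,f_r)$ is computed by a network of size at most $s+O(|V|^4\log(s+d+|V|))$.

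*Proof.* Concatenate the networks. Names of inputs are absolute and all other names are relative, so no layer changes its description. Append a circuit of $O(|V|^4)$ gates that evaluates $\kappa$ by table lookup. Each gate costs $O(\log(s+d+|V|))$ bits, as does updating the number of layers. ∎

**Lemma C.3 (Size bounds).** On every sample, $\mathrm{Obj}_S(\hat f)=O(1)$. There is a constant $A$ such that $|\hat f|,|g|\le An$, and such that any $V$-valued function of three networks of size at most $An$ is computed by a network of size at most $4An$.

*Proof.* Let $v$ be the rounding of the uniform vector. Then $v_y\ge1/(2K)$, so $\ell(y,v)\le G(v)/v_y=O(1)$ for every label. By Lemma C.2, the constant network $v$ has size $O(\omega n)$. Comparing with it bounds the objectives of both $\hat f$ and $g$ by $O(1)$, and so bounds their sizes by $An$ for every large enough $A$. By Lemma C.2 again, a combination of three networks has size at most $3An+O(n^{1/5}\log(An))$. This is at most $4An$ when $A$ is large. ∎

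**Lemma C.4 (Few exceptional doublings).** Fix $d$, $M$, $\mathcal D$ and $\alpha\in(0,1/2)$. Consider those $n$ for which some network has size at most $\alpha n/2$, as is the case once $\omega$ is below a constant multiple of $\alpha$. Those with $\Delta_n>\alpha$ lie in $O(\alpha^{-1}\log\alpha^{-1})$ doublings.

*Proof.* By the definition of $g$,
$$\Delta_n\le\mathrm{OPT}(\alpha n/2)+\alpha/2-\mathrm{OPT}(4An).$$
Set $\mathrm{OPT}(s)=1$ when no network has size at most $s$. Then $\mathrm{OPT}$ is nonincreasing with values in $[0,1]$. If $n\in[2^j,2^{j+1})$ and $\Delta_n>\alpha$, then $\mathrm{OPT}$ drops by more than $\alpha/2$ across $[\alpha2^{j-1},\,4A\cdot2^{j+1}]$. Each point lies in $O(\log\alpha^{-1})$ of these intervals, so the drops across all of them sum to $O(\log\alpha^{-1})$. ∎
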